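# STATE-SPACE APPROXIMATION OF GAUSSIAN PROCESS REGRESSION UNIFORMLY IN THE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian process regression can be done by Kalman filtering once the spectral density is replaced by a rational function. We ask when one such replacement reproduces the posterior mean and variance for all data sets, whatever their size, input locations and noise levels. For spectral densities with power-law or exponential-power tails, this is possible to arbitrary accuracy if and only if the covariance function is not analytic. For the Matérn covariance with smoothness $\nu$, accuracy $\varepsilon$ requires a state dimension of exact order $\log^2(1/\varepsilon)$ when $2\nu$ is not an integer. When $\nu$ is an integer, a power of $1/\varepsilon$ is necessary, and some power is sufficient. The degrees of the denominator and numerator must differ by exactly $\lceil\nu\rceil$, a rule that two existing constructions each break for half of the smoothness values.

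**Index Terms**— Gaussian process regression, state-space approximation, fractional Matérn, uniform convergence, misspecified kriging

## 1. INTRODUCTION

Gaussian process regression [1] infers a function on the real line from the model

$$f\sim \mathrm{GP}(0,k(t-t')),\qquad y_i=f(t_i)+\varepsilon_i,\quad i=1,\dots,N, \tag{1}$$

with independent errors $\varepsilon_i\sim \mathrm N(0,\sigma_i^2)$. We call the list of pairs $(t_i,\sigma_i)$ the *design*. The posterior mean and variance of $f(t)$ are

$$\mu(t)=\mathbf k(t)^\top(\mathbf K+\mathbf\Sigma)^{-1}\mathbf y,\qquad V(t)=k(0)-\mathbf k(t)^\top(\mathbf K+\mathbf\Sigma)^{-1}\mathbf k(t), \tag{2}$$

where $\mathbf K=(k(t_i-t_j))$, $\mathbf k(t)=(k(t-t_i))$ and $\mathbf\Sigma=\operatorname{diag}(\sigma_i^2)$.

Suppose that the spectral density is $P(\omega^2)/Q(\omega^2)$ for polynomials $P$ and $Q$. We call $n=\deg Q$ its *order* and $\deg Q-\deg P$ its *relative degree*. Then $f$ is the output of a linear stochastic differential equation with $n$ states, and Kalman smoothing evaluates (2) in $\mathcal O(n^3N)$ operations [2, 3]. Most densities are not rational. With $\langle\omega\rangle=(1+\omega^2)^{1/2}$ and time suitably scaled, the Matérn density is a multiple of $\langle\omega\rangle^{-2\nu-1}$, which is rational only for half-integer $\nu$. The squared exponential density is never rational. The true density $S$ is therefore replaced by a rational density $R$.

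Särkkä and Piché [4] gave conditions under which the resulting posteriors converge for a fixed data set. Karvonen and Särkkä [5] sought positive rational approximations with convergent posteriors for other covariance functions, and built them by spectral composition and preconditioning. Loper et al. [6] showed that every continuous integrable covariance function is a uniform limit of state-space ones. Bolin, Mehandiratta and Simas [7] obtained covariance errors $\exp(-c\sqrt n)$ in the Matérn case.

These results do not show that the order can stay fixed as data accumulate, although the claim of linear cost rests on this. Inserting a covariance error into (2) gives bounds that deteriorate as $N$ grows or the noise decreases. Classical comparisons for misspecified kriging [8] need $R/S$ to be bounded above and below, which is impossible in the fractional Matérn case. More recent bounds [9, 10] involve the geometry of the design.

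We therefore study

$$\Delta(S,R)=\sup_{\text{designs},\,t}\Big\{|V_R(t)-V_S(t)|+\mathbb E\big[(\mu_R(t)-\mu_S(t))^2\big]\Big\},\qquad \Delta_n(S)=\inf_R\Delta(S,R). \tag{3}$$

Subscripts indicate the density used in (2), the expectation is under the true model, and the infimum is over rational densities of order at most $n$. We prove the following.

1. Let $S$ be continuous and comparable to $\langle\omega\rangle^{-2\nu-1}$ or to $\exp(-2a|\omega|^\beta)$, where $\nu,a,\beta>0$. Then $\Delta_n(S)\to0$ except in the analytic case $\beta\ge1$, where $\Delta_n(S)\ge k(0)/2$ for every $n$ (Theorems 2.4, 2.5 and 2.7).
2. For power-law tails, $\Delta(S,R)$ can be small only if $R$ has relative degree $\lceil\nu\rceil$ (Theorem 2.9).
3. For the Matérn density, $\Delta_n=\exp(-\Theta(\sqrt n))$ if $2\nu\notin\mathbb N$, but $\Delta_n=n^{-\Theta(1)}$ if $\nu\in\mathbb N$ (Theorem 2.10).

The slow rate at integer $\nu$ cannot be seen from the covariance error, which is root-exponentially small there too.

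## 2. MAIN RESULTS

We first bound the high-frequency part of the prediction error and use the bound to construct approximations. Lower bounds follow. Consequences for particular covariance functions are collected in Section 3.

### 2.1. Variational formulas

A density $W$ is even, non-negative, integrable and non-zero, and $k_W(t)=\frac1{2\pi}\int We^{i\omega t}d\omega$. We write $H^s$ for the Sobolev spaces, $D=d/dt$, and $\asymp$ for comparability up to constants. Positive constants $c,C$ never depend on the design.

Repeated inputs can be merged into one input with smaller noise, so we take the inputs distinct. Then $\mathbf K$ is positive-definite, and by continuity (3) is the same whether or not $\sigma_i=0$ is allowed. The empty design is allowed. By stationarity we predict at $t=0$ unless stated otherwise.

For weights $\mathbf w$, put $g=\delta_0-\sum w_i\delta_{t_i}$ and

$$J_W(\mathbf w)=\|g\|_W^2+\sum\sigma_i^2w_i^2,\qquad \|g\|_W^2=\frac1{2\pi}\int|\hat g|^2W\,d\omega .$$

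The minimum of $J_W$ is $V_W$. It is attained by the weights $\mathbf w_W$ of (2), whose error functional we denote by $g_W$. Thus

$$J_W(\mathbf w)-V_W=\|g-g_W\|_W^2+\sum\sigma_i^2(w_i-w_{W,i})^2. \tag{4}$$

For $W=S$ and $\mathbf w=\mathbf w_R$, this equals $\mathbb E[(\mu_R-\mu_S)^2]$. Hence

$$R\ge S\quad\Longrightarrow\quad\Delta(S,R)\le2\sup_{\text{designs}}(V_R-V_S). \tag{5}$$

Along a smooth path of densities, minimality gives

$$\frac{d}{d\theta}V_{W_\theta}=\frac1{2\pi}\int|\hat g_{W_\theta}|^2\,\partial_\theta W_\theta\,d\omega . \tag{6}$$

Let $\mathcal H_W$ be the reproducing kernel space, with $\|h\|^2_{\mathcal H_W}=\frac1{2\pi}\int|\hat h|^2/W$. For positive noise,

$$V_W=\max_{h\in\mathcal H_W}\Big\{2h(0)-\|h\|_{\mathcal H_W}^2-\sum h(t_i)^2/\sigma_i^2\Big\}, \tag{7}$$

with maximiser $\hat h=W\hat g_W$. This follows by completing squares in $h(0)=g_W(h)+\sum w_{W,i}h(t_i)$.

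Finally, $\det(\mathbf K+\mathbf\Sigma)=\sum_E\det\mathbf K_E\prod_{i\notin E}\sigma_i^2$, where $E$ runs over subsets of the inputs. Differentiating in the entries of $\mathbf K$ expresses $(\mathbf K+\mathbf\Sigma)^{-1}$ as a convex combination of the zero-padded matrices $\mathbf K_E^{-1}$, an identity known from determinantal sampling [11]. Consequently,

$$g_W\text{ is a convex combination of error functionals of noiseless designs.} \tag{8}$$

### 2.2. High frequencies in the prediction error

A rational density cannot follow a fractional tail. We must therefore show that no design makes the tail important.

**Assumption 2.1.** *For an integer $m\ge1$ and numbers $0\le d\le\kappa<2$ and $A\ge1$, the function $u=\langle\omega\rangle^{2m+1}W$ satisfies $A^{-1}\le u(0)\le A$ and*

$$A^{-1}\Big(\frac{\langle\omega\rangle}{\langle\omega'\rangle}\Big)^{d}\le\frac{u(\omega)}{u(\omega')}\le A\Big(\frac{\langle\omega\rangle}{\langle\omega'\rangle}\Big)^{\kappa}\qquad\text{for }|\omega'|\le|\omega|.$$

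**Theorem 2.2.** *Under Assumption 2.1 there are $\gamma\in(0,1/6]$ and $C$, depending only on $m,\kappa,A$, such that for every design*

$$\int|\hat g_W|^2\,W\,(1+\log\langle\omega\rangle)^\gamma\langle\omega\rangle^{\gamma d}\,d\omega\le C. \tag{9}$$

The proof adapts the idea of self-improving energy estimates from elliptic regularity theory (compare [12]). The logarithmic factor, which survives at $d=0$, will handle integer $\nu$.

*Proof.* By (8), we may take a noiseless design with input set $E$. Write $g=g_W$ and $\hat h=W\hat g$, so that $h=0$ on $E$. Let a subscript $j$ denote the part of $g$ or $h$ with frequencies $2^{j-1}<|\omega|\le2^j$, or $|\omega|\le1$ if $j=0$. Put

$$u_j=u(2^j),\quad x_j=\|g_j\|_W,\quad\rho=\min\{\tfrac12,1-\tfrac\kappa2\},\quad\bar x_L=\sum_j2^{-\rho|j-L|}x_j .$$

Then $\sum x_j^2\le k_W(0)\le C$ and

$$\|h_j\|_2\asymp2^{-j(m+1/2)}u_j^{1/2}x_j,\qquad\|g_j\|_2\asymp2^{j(m+1/2)}u_j^{-1/2}x_j. \tag{10}$$

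*Step 1: local polynomials.* Fix $L\ge0$ and $\tau=2^{-L}$. Write $v(t)=\tau^{-m}h(\tau t)=v^-+v^+$, where the two terms come from $h_{\le L}$ and $h_{>L}$. The function $v$ vanishes on $E'=E/\tau$. For $l\in\mathbb Z$, let $I_l=[l-10,l+10]$ and

$$a_l=\|D^{m+1}v^-\|_{L^2(I_l)}+\|v^+\|_{C^{m-1}(I_l)}.$$

From (10) and the inequality $\sum_l\sup_{I_l}|\phi|^2\le C\|\phi\|_2(\|\phi\|_2+\|\phi'\|_2)$ we get

$$\Big(\sum_la_l^2\Big)^{1/2}\le C\sum_{j\le L}2^{(j-L)/2}u_j^{1/2}x_j+C\sum_{j>L}2^{L-j}u_j^{1/2}x_j\le Cu_L^{1/2}\bar x_L. \tag{11}$$

Let $q_l$ be the Taylor polynomial of degree $m$ of $v^-$ at $l$, and let $c_l=D^mq_l=D^mh_{\le L}(\tau l)$. Then

$$\|v^--q_l\|_{H^{m+1}(I_l)}+\|v-q_l\|_{C^{m-1}(I_l)}\le Ca_l.$$

So all divided differences of $q_l$ of order less than $m$ on $E'\cap I_l$ are $O(a_l)$. Call $l$ *crowded* if $[l-1,l+1]$ contains more than $m$ points of $E'$. Newton's interpolation formula and the recurrence for divided differences give three facts, with norms of polynomials taken on $I_l$.

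- (a) If $l$ is not crowded, subtracting from $q_l$ its Lagrange interpolant gives a polynomial $p_l$ that vanishes on $E'\cap[l-1,l+1]$ and satisfies $\|q_l-p_l\|\le Ca_l$.
- (b) If $l$ is crowded, then $\|q_l\|\le C(a_l+|c_l|)$. We then set $p_l=0$.
- (c) If $I_l$ contains $m+1$ points of $E'$ with diameter at least $1$, then $|c_l|\le Ca_l$. Hence $|D^mv^-|\le Ca_l$ on $I_l$.

*Step 2: clusters.* Call a finite set $\{s_i\}$ *$L$-admissible* if its points are at least $3\tau$ apart and each has more than $m$ points of $E$ within distance $\tau$. Let $U_L$ be the supremum of $(\sum_i|D^mh_{\le L}(s_i)|^2)^{1/2}$ over such sets. Splitting $l$ modulo $3$ shows that $\sum_{\text{crowded}}c_l^2\le3U_L^2$.

Take an $L$-admissible set. If $s_i$ is within $6\tau$ of another of its points, then (c) applies to the integer nearest to $s_i/\tau$. By (11), these points contribute at most $Cu_L^{1/2}\bar x_L$ in $\ell^2$. The other points form an $(L-1)$-admissible set, on which the block $h_L$ contributes at most $Cu_L^{1/2}x_L$. Thus $U_L\le U_{L-1}+Cu_L^{1/2}\bar x_L$. Since $U_0\le Cu_0^{1/2}x_0$,

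$$U_L\le C\sum_{j\le L}u_j^{1/2}\bar x_j\le Cu_L^{1/2}Y_L,\qquad Y_L=\sum_{j\le L}2^{-d(L-j)/2}\bar x_j. \tag{12}$$

*Step 3: a test function.* Take $\chi\in C_c^\infty(-1,1)$ whose integer translates sum to one. Put

$$\Psi=\sum_l\chi(\cdot-l)(p_l-v^-),\qquad\psi(t)=\tau^m\Psi(t/\tau).$$

By (a), (b), (11) and (12), $\|\Psi\|_{H^{m+1}}\le Cu_L^{1/2}Y_L$. On $E'$ we have $\Psi=-v^-=v^+$, so $h_{>L}-\psi$ vanishes on $E$. Therefore

$$\sum_{j>L}x_j^2=g(h_{>L})=g(\psi)+h_{>L}(0)-\psi(0).$$

By (10),

$$|g(\psi)|\le C\|\Psi\|_{H^{m+1}}\sum_j\min\{2^{(j-L)(m+1/2)},2^{(L-j)/2}\}\,u_j^{-1/2}x_j\le C\bar x_LY_L.$$

The two point values are at most $C\tau^mu_L^{1/2}Y_L\le C(L+1)2^{-\rho L}$. Hence

$$\sum_{j>L}x_j^2\le C\bar x_LY_L+C(L+1)2^{-\rho L}. \tag{13}$$

*Step 4: summation.* Let $0<\gamma\le\rho/3$, $\lambda_j=(j+1)^\gamma2^{\gamma dj}$ and $Z=\sum\lambda_jx_j^2$. The sum is finite, because $\hat g$ is bounded and so $x_j^2=O(2^{-2\rho j})$. Since $\lambda_{j+1}/\lambda_j\le2^\rho$, the numbers $z_j=\lambda_j^{1/2}\bar x_j$ satisfy $\sum z_j^2\le CZ$.

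Multiply (13) by $\lambda_{L+1}-\lambda_L\le C\gamma((L+1)^{-1}+d)\lambda_L$ and sum over $L$. This gives

$$Z\le C+C\gamma\sum_L\sum_{j\le L}\Big(\frac1{L+1}+d\Big)\Big(\frac{L+1}{j+1}\Big)^{1/4}2^{-d(L-j)/4}z_Lz_j .$$

Treating $j<L/2$ and $j\ge L/2$ separately bounds the kernel by

$$C(L+1)^{-3/4}(j+1)^{-1/4}+Cd\,2^{-d(L-j)/4}.$$

By the inequalities of Hardy and Young, it is bounded on $\ell^2$ uniformly in $d$. So $Z\le C+C\gamma Z$ with $C$ independent of $\gamma$. Taking $\gamma$ small proves (9). $\square$

### 2.3. Spectral transformation for power-law tails

Let $S\asymp\langle\omega\rangle^{-2\alpha}$ be continuous, where $\alpha=\nu+1/2$. Put $m=\lceil\nu\rceil$ and $b=|\alpha-m|\le1/2$. For $b>0$, let $\pm$ be the sign of $\alpha-m$ and define

$$F=(\langle\omega\rangle^{2m}S)^{\pm1}\asymp\langle\omega\rangle^{-2b}.$$

This is a continuous function of $\xi=\langle\omega\rangle^{-2}\in[0,1]$. Given a real rational function $r$ of $\xi$ with $|r-F|\le\eta$, set

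$$R=\langle\omega\rangle^{-2m}(r+M\eta)^{\pm1},\qquad M\ge2,\quad 0<M\eta\le1. \tag{14}$$

Then $R$ is a positive density of relative degree $m$ and order at most $m+\deg r$. For the Matérn density and the upper sign, (14) is the construction of [7] apart from the shift $M\eta$.

The lower sign needs a lemma on splines. Let $N_i$ be the B-splines of order $m$, summing to one, on an arbitrary partition of an interval. Let $(a_{ij})$ be the inverse of their Gram matrix. A consequence of Shadrin's theorem [13], recorded in [14, Lemma 4.1], is that

$$|a_{ij}|\,|\operatorname{supp}N_j|\le Cq^{|i-j|}, \tag{15}$$

where $C$ and $q<1$ depend only on $m$.

**Lemma 2.3.** *For a finite set $E$, let $P_E$ be the orthogonal projection of $H^{-m}$ onto $\operatorname{span}\{\delta_t:t\in E\}$. For $0<s<1/2$, $P_E$ is bounded on $H^{s-m}$ uniformly in $E$.*

*Proof.* Let $I=[-2,2]$. Let $\Pi$ restrict a function to $I$, project it in $L^2(I)$ onto the splines of order $m$ with simple interior knots in $E$, and extend the result by zero. By (15), $\Pi$ is uniformly bounded on $L^\infty$.

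If $x\in\operatorname{supp}N_{i_0}$, the $i$th coefficient of $\Pi1_{(x,\infty)}$ is within $Cq^{|i-i_0|}$ of $0$ for $i\le i_0$. Since constants are reproduced, it is equally close to $1$ for $i>i_0$. Hence $\Pi1_{(x,\infty)}$ has uniformly bounded variation. By superposition, the variation of $\Pi\phi$ is at most $C\|\phi'\|_1$ for $\phi\in W^{1,1}(\mathbb R)$.

Let $\Lambda_j$ be smooth Littlewood–Paley multipliers with $\sum\Lambda_j^2=1$. For $i>j$, the operator $\Lambda_i\Pi\Lambda_j$ has norm $O(2^{j-i})$ on $L^1$ and $O(1)$ on $L^\infty$. By interpolation and self-adjointness, its $L^2$ norm is $O(2^{-|i-j|/2})$ for all $i,j$. Schur's test now shows that $\Pi$ is uniformly bounded on $H^s$.

Let $e=P_Ev$ and $h=(1-D^2)^{-m}(v-e)$. Then $h=0$ on $E$ and $\|h\|_{H^m}\le\|v\|_{H^{-m}}$. With $\chi$ as in Step 3 above,

$$(-D^2)^m(\chi h)=\zeta-\chi e,\qquad\|\zeta\|_{H^{s-m}}\le C\big(\|\chi v\|_{H^{s-m}}+\|h\|_{H^m(I)}\big),$$

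because $\zeta-\chi v$ involves at most $2m-1$ derivatives of $h$. Here $\zeta$ is supported in $[-1,1]$.

Apply $m$-fold integration from the left, denoted $D^{-m}$. On $I$, the function $D^{-m}(\chi e)$ is a spline. Integration by parts shows that $D^m(\chi h)$ is orthogonal to all the splines. So $D^{-m}(\chi e)=\Pi D^{-m}\zeta$ on $I$, and therefore $\|\chi e\|_{H^{s-m}}\le C\|\zeta\|_{H^{s-m}}$. The same holds for each integer translate of $\chi$. Square, sum, and use the localisation property $\|v\|_{H^{s-m}}^2\asymp\sum_l\|\chi(\cdot-l)v\|_{H^{s-m}}^2$ [15, Section 2.4.7]. $\square$

**Theorem 2.4.** *If $S\asymp\langle\omega\rangle^{-2\nu-1}$ is continuous and $\nu>0$, then $\Delta_n(S)\to0$. Moreover, with constants depending only on $S$:*

*(a) If $2\nu\notin\mathbb N$, then for a suitable fixed $M$ the density (14) satisfies $\Delta(S,R)\le C\eta^c$.*

*(b) If $\nu\in\mathbb N$, $0<d\le1/2$, and (14) is formed from $\langle\omega\rangle^dS$ with $M=2$, then $\Delta(S,R)\le C(d^\gamma+\eta^{\gamma d}/d)$.*

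*Proof.* Suppose first that $0<b<1/2$. We have

$$F+M\eta/2\le r+M\eta\le F+3M\eta/2.$$

So $R\ge S$ for the upper sign, $R\le S$ for the lower sign, and $|\log(R/S)|\le\log(1+CM\eta\langle\omega\rangle)$.

The densities $S^{1-\theta}R^\theta$, $0\le\theta\le1$, satisfy Assumption 2.1 with $A$ independent of $M,\eta,\theta$. The exponents are $(d,\kappa)=(1-2b,1)$ for the upper sign and $(1,1+2b)$ for the lower sign. Now (6), (9) and $\log(1+x)\le x^{\gamma d}/(\gamma d)$ give

$$|V_R-V_S|\le C(M\eta)^{\gamma d}/d. \tag{16}$$

For the upper sign, (a) follows from (5).

For the lower sign, $\alpha=m-b$, and the mean needs a separate argument. Fix $0<\gamma'\le\gamma/2$ with $b+\gamma'<1/2$, and let $\|\cdot\|_*$ be the norm of $H^{\gamma'-\alpha}$. By (9), $\|g_S\|_*\le C$. We claim the same for $g_R$.

By (8), it suffices to treat a noiseless design $E$. Write $g_R=v+v'$, where

$$\hat v=M\eta\langle\omega\rangle^{2m}R\,\hat g_R,\qquad\hat v'=\frac r{r+M\eta}\,\hat g_R.$$

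The function with Fourier transform $R\hat g_R$ vanishes on $E$, so $P_Ev=0$. As $P_E$ fixes $\delta_0-g_R$, we get $g_R=\delta_0-P_E\delta_0+P_Ev'$. Lemma 2.3 yields $\|g_R\|_*\le C_0(1+\|v'\|_*)$.

Now $|r|/(r+M\eta)\le R/S+2/M$ and $(R/S)^2S\le R$. Applying (9) to $R$ gives $\|v'\|_*\le C+(2/M)\|g_R\|_*$. The norm $\|g_R\|_*$ is finite, so the choice $M=\max\{2,4C_0\}$ proves the claim.

Since $S\le CR$ for $\langle\omega\rangle\le1/\eta$, it follows that

$$\|g_R-g_S\|_S^2\le C\|g_R-g_S\|_R^2+C\eta^{2\gamma'}.$$

Using (4) for both densities, and $J_R\le J_S$, we obtain $\mathbb E[(\mu_R-\mu_S)^2]\le C(V_S-V_R)+C\eta^{2\gamma'}$. With (16), this completes (a).

For (b), the density $S_\theta=\langle\omega\rangle^\theta S$ satisfies Assumption 2.1 with exponents $(\theta,1)$, uniformly in $\theta\in[0,1/2]$. By (6) and (9),

$$0\le\frac d{d\theta}V_{S_\theta}\le C\sup_{x\ge0}x^{1-\gamma}e^{-\gamma\theta x}\le C\theta^{\gamma-1}.$$

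So $V_{S_d}-V_S\le Cd^\gamma$. The bound (16) applies to $S_d$ with constants independent of $d$. As $R\ge S_d\ge S$, (5) proves (b). In both cases Weierstrass's theorem makes $\eta$ arbitrarily small, so $\Delta_n\to0$.

It remains to treat $b=0$. Every bounded, continuous, even function of $\omega$ is a locally uniform limit of uniformly bounded polynomials in $\xi$ that majorise it. Indeed, raise the function continuously to its supremum near $\xi=0$, apply Weierstrass's theorem, and add a small constant. Take such polynomials $r_j$ for $\langle\omega\rangle^{2m}S$, and let $R_j=\langle\omega\rangle^{-2m}r_j$. Then (5), (6) and (9), with $d=\kappa=1$, give

$$\Delta(S,R_j)\le C\sup_\omega\langle\omega\rangle^{-\gamma}\log(R_j/S)\to0.\qquad\square$$

### 2.4. Exponential tails

**Theorem 2.5.** *If $\int\langle\omega\rangle^{-2}\log S\,d\omega=-\infty$, then $\Delta(S,R)\ge k_S(0)/2$ for every rational density $R$.*

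*Proof.* By Krein's theorem [16], the hypothesis implies that $f(0)$ lies in the closed span of $\{f(t):t\le-T\}$ for every $T$. So $V_S$ can be made arbitrarily small by designs in $(-\infty,-T]$. Under $R$, the process is a causal moving average of white noise with some kernel $\phi$, and these designs have $V_R\ge\int_0^T\phi^2$. Letting $T\to\infty$ gives $\Delta\ge k_R(0)$. The empty design gives $\Delta\ge k_S(0)-k_R(0)$. $\square$

This covers $S\asymp\exp(-2a|\omega|^\beta)$ with $\beta\ge1$. For $\beta<1$ the process is still infinitely differentiable, yet uniform approximation is possible. The proof needs a form of spectral synthesis. For the Sobolev analogue, see [17, Chapter 9].

**Lemma 2.6.** *Let $0<\beta<1$, and let $\mathcal H$ be the space with norm $\|h\|=\|\hat he^{a|\omega|^\beta}\|_2$. Let $h\in\mathcal H$ be real, and let $Z$ be the set where $h$ and all its derivatives vanish. Then $h$ is a limit in $\mathcal H$ of real functions $\phi$ that have compact support disjoint from $Z$ and satisfy $|\phi|\le|h|$.*

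*Proof.* The Mittag-Leffler asymptotics give

$$G(\omega):=\sum_{j\ge0}b_j\omega^{2j}\asymp e^{2a|\omega|^\beta},\qquad b_j=\frac{(2a)^{2j/\beta}}{\Gamma(1+2j/\beta)}. \tag{17}$$

So $\|h\|^2\asymp\sum b_j\|D^jh\|_2^2$. In this equivalent norm, $h=\sum_Ih1_I$ is an orthogonal sum over the components $I$ of $\mathbb R\setminus Z$.

Fix $\beta'\in(\beta,1)$, and let $\mathcal D$ be the compactly supported Gevrey functions of order $1/\beta'$ [18]. This algebra contains cut-offs and partitions of unity. If $\chi\in\mathcal D$ is supported in $[-\delta,\delta]$, then

$$|\hat\chi(x+iy)|\le C_\chi\exp(\delta|y|-c_\chi|x|^{\beta'}). \tag{18}$$

Since $|\omega|^\beta$ is subadditive, multiplication by $\chi$ has norm at most $\int|\hat\chi|e^{a|\omega|^\beta}$ on $\mathcal H$. If $\chi(0)=1$, then $\chi(\cdot/T)v\to v$ in $\mathcal H$ as $T\to\infty$.

Truncate the orthogonal sum, cut off at infinity, and apply a non-negative partition of unity. This approximates $h$ by finitely many pieces whose moduli sum to at most $|h|$. Each piece is supported in an interval of length at most $1$ that meets $Z$ in at most one endpoint. After translation and reflection, it suffices to approximate $v\in\mathcal H_0=\{v\in\mathcal H:\operatorname{supp}v\subset[0,1]\}$ by $\chi v$, where $\chi\in\mathcal D$ is real, vanishes near $0$, and has $|\chi|\le1$ on $[0,1]$.

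We use complex scalars. On the right half-plane let $O(p)=\exp(ap^\beta/\cos(\pi\beta/2))$. This is an outer function with $|O(i\omega)|=e^{a|\omega|^\beta}$. If $\tilde v$ is the Laplace transform of $v$, then $O\tilde v$ lies in the Hardy space of the half-plane. For $|\arg s|\le\pi\beta/2$ and $x>0$ we have $\operatorname{Re}[s(p+xs)^{\beta-1}]\ge0$, so $|O(p+s)|\ge|O(p)|$. Hence, for these $s$,

$$\|e^{-st}v\|^2\le\int|O\tilde v|^2(i\omega+s)\,d\omega\le\|v\|^2, \tag{19}$$

and the middle term tends to zero as $s\to+\infty$.

Give the restrictions of $\mathcal D$ to $[0,1]$ the norm $\|\chi\|_{\rm mult}$, defined as the supremum norm plus the multiplier norm on $\mathcal H_0$. Let $\ell$ be a continuous linear functional that annihilates all $\chi$ vanishing near $0$. The entire function $\Phi(s)=\ell(e^{-st})$ has three properties.

- It has exponential type zero. Indeed, $\Phi(s)=\ell(\chi e^{-st})$ whenever $\chi=1$ near $0$, and (18) applies with arbitrarily small $\delta$.
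- It satisfies $|\Phi(iy)|\le Ce^{a|y|^\beta}$.
- It is bounded for $|\arg s|\le\pi\beta/2$, by (19).

The Phragmén–Lindelöf principle applied to $\Phi(\pm s)/O(s)$ shows that $\Phi$ has order at most $\beta$. The sector complementary to $|\arg s|\le\pi\beta/2$ has opening $\pi(2-\beta)$, and $\beta(2-\beta)<1$. A second application therefore shows that $\Phi$ is bounded, hence constant.

By the Hahn–Banach theorem, $1-e^{-st}$ is a $\|\cdot\|_{\rm mult}$-limit of functions vanishing near $0$. Take $s>0$ large, take the real part of a close approximant, and divide it by a constant slightly larger than $1$. This gives the required $\chi$. $\square$

**Theorem 2.7.** *If $S\asymp\exp(-2a|\omega|^\beta)$ is continuous and $0<\beta<1$, then $\Delta_n(S)\to0$.*

*Proof.* Let $G_l$ be the partial sums of (17). Let $r_l\ge SG$ be uniformly bounded polynomials in $\xi$ converging to $SG$, as at the end of the proof of Theorem 2.4. Then $R_l=r_l/G_l\ge S$ is rational. By dominated convergence, $\int\omega^{2j}(R_l-S)\to0$ for every $j$.

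By (5), it suffices to show that every sequence of designs with positive noise has $V_{R_l}-V_S\to0$. Let $h_l$ be the maximiser in (7) for $R_l$ and the $l$th design. The functions $\hat h_l/\sqrt{R_l}$ are bounded in $L^2$. Any subsequence has a further subsequence along which they converge weakly, say to $\hat h/\sqrt S$. Then

$$\|h\|_{\mathcal H_S}\le\liminf\|h_l\|_{\mathcal H_{R_l}}.$$

Since $\omega^j\sqrt{R_l}\to\omega^j\sqrt S$ in $L^2$, we also have $D^jh_l\to D^jh$ locally uniformly for every $j$.

Given $\epsilon>0$, we construct $\phi_l\in\mathcal H_S$ with

$$|\phi_l|\le|h_l|,\qquad\|\phi_l-h\|_{\mathcal H_S}<\epsilon \tag{20}$$

for large $l$. Inserting $\phi_l$ in (7) for $S$ then gives $\limsup(V_{R_l}-V_S)=O(\epsilon)$, which proves the theorem.

Take $\phi$ close to $h$ from Lemma 2.6. Enclose its support in the interior of a finite union $K$ of compact intervals, disjoint from $Z$, with $h\ne0$ on $\partial K$. In $K$, the function $h$ has finitely many zeros $z$, of finite orders $j_z$. Put $q=\prod(t-z)^{j_z}$.

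Mollify $\phi$ with a kernel in $\mathcal D$. Then subtract a small combination of fixed functions in $\mathcal D$ to restore the vanishing of order $j_z$ at each $z$. The result is $q\psi$, where $\psi\in\mathcal D$ is supported in $K$. Convergence in $\mathcal H_S$ implies uniform convergence of each derivative, so $\psi$ is uniformly close to $\phi/q$. After shrinking $\psi$ slightly, we have $|\psi|<|h/q|$ on $K$ and $\|q\psi-h\|_{\mathcal H_S}<\epsilon$.

We now move the zeros using the following fact. If $v\in C^j(\mathbb R)$ and $D^jv\ge j!\,c>0$, then $|v|\ge c|p|$ for some real monic polynomial $p$ of degree $j$. This is clear for $j=0$. If $j\ge1$ and $v$ has no zero, then $v$ is positive and attains its minimum, which we subtract. If $v(z)=0$, then

$$\frac{v(t)}{t-z}=\int_0^1v'(z+s(t-z))\,ds$$

satisfies the hypothesis with $j-1$, and induction applies. The fact also holds on an interval, by extension.

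At each zero $z$, choose $c_z$ strictly between the values at $z$ of $|\psi q/(t-z)^{j_z}|$ and $|h/(t-z)^{j_z}|$. On a small fixed interval around $z$ and for large $l$, the fact applied to $\pm h_l$ gives $|h_l|\ge c_z|p_{l,z}|$, with $p_{l,z}$ monic of degree $j_z$. These polynomials are bounded, and every limit of them is $O(|t-z|^{j_z})$. So $p_{l,z}\to(t-z)^{j_z}$.

The functions $\phi_l=\psi\prod_zp_{l,z}$ converge to $q\psi$ in $\mathcal H_S$. For large $l$ they satisfy $|\phi_l|\le|h_l|$ near the zeros by the choice of $c_z$, and elsewhere by uniform convergence on $K$. This is (20). $\square$

### 2.5. The relative degree

Let $S\asymp\langle\omega\rangle^{-2\nu-1}$ and $m=\lceil\nu\rceil$. Our lower bounds use inputs $0,\tau,\dots,j\tau$ and the difference quotients

$$d_j=\tau^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\delta_{i\tau},\qquad|\hat d_j|=\Big|\frac{2\sin(\omega\tau/2)}\tau\Big|^j.$$

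As $\tau\to0$, the $S$-Gram matrix of $d_0,\dots,d_{m-1}$ has a non-singular limit, whereas $\|d_m\|_S\to\infty$.

**Lemma 2.8.** *Let $j<m$, or $j=m=\nu$. There are $\tau_0,c,C>0$, depending only on $S$, such that if $\tau\le\tau_0$ and $\Delta(S,R)\|d_j\|_S^4\le c$, then*

$$\big|\|d_j\|_R^2-\|d_j\|_S^2\big|\le C.$$

*Proof.* Put $\epsilon=\Delta(S,R)$ and fix $i\le j$. For $W=S,R$, let $e_W$ be $d_i$ minus its $W$-orthogonal projection onto the span of $d_0,\dots,d_{i-1}$. Let $v_W=\|e_W\|_W^2$.

By dominated convergence, $\langle d_i,d_{i'}\rangle_S$ for $i'<i$ and $\langle\delta_t,d_i\rangle_S$ converge as $\tau\to0$. So the coefficients of $e_S$ converge, and $v_S=\|d_i\|_S^2+O(1)$. Moreover, $\langle\delta_t,e_S\rangle_S$ tends to the Fourier transform of $S$ times a non-zero polynomial. Fix a prediction point $t$ where this limit is non-zero.

Add a noiseless observation at $i\tau$ to noiseless observations at $0,\dots,(i-1)\tau$. Under $W$, the mean changes by $b_We_W(f)$, where $b_W=\langle\delta_t,e_W\rangle_W/v_W$. The variance falls by $\Gamma_W=b_W^2v_W$, and $\Gamma_S\ge c'/v_S$. Since $v_S$ is bounded below, the hypothesis with small $c$ ensures that $\Gamma_S\ge16\epsilon$ and $\epsilon v_S/\Gamma_S\le1$.

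Comparing the changes in the mean, and using $e_R-e_S\perp_Se_S$, gives

$$(b_R-b_S)^2v_S+b_R^2\|e_R-e_S\|_S^2\le4\epsilon.$$

Hence $|b_R|\ge|b_S|/2$ and $\|e_R-e_S\|_S^2\le16\epsilon v_S/\Gamma_S\le16$. The coefficients of $e_R$ in the basis $d_0,\dots,d_i$ are therefore bounded.

Comparing the changes in the variance gives $|\Gamma_R-\Gamma_S|\le2\epsilon$. Repeat this with noise variance $\tau^{2i}v_S$ on the added observation to get

$$\Big|\Gamma_R\frac{v_R}{v_R+v_S}-\frac{\Gamma_S}2\Big|\le2\epsilon.$$

Together these give $|v_R/(v_R+v_S)-1/2|\le4\epsilon/\Gamma_S\le1/4$. So $|v_R-v_S|\le32\epsilon v_S/\Gamma_S\le32$.

Finally, $\|d_i\|_R^2=v_R+\|d_i-e_R\|_R^2$. Since $d_i-e_R$ is a bounded combination of $d_0,\dots,d_{i-1}$, induction on $i$ finishes the proof. $\square$

**Theorem 2.9.** *Let $S\asymp\langle\omega\rangle^{-2\nu-1}$, and let $R$ be a rational density of any order and of relative degree $p$. If $p<\lceil\nu\rceil$, then $\Delta(S,R)\ge c$, where $c>0$ depends only on $S$. If $p>\lceil\nu\rceil$, then $\Delta(S,R)=\infty$.*

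*Proof.* If $\Delta$ is small enough, Lemma 2.8 bounds $\|d_{m-1}\|_R$ as $\tau\to0$. Fatou's lemma gives $\int\omega^{2m-2}R<\infty$, so $p\ge m$.

If $p>m$, the $R$-Gram matrix of $d_0,\dots,d_m$ has a non-singular limit. The noiseless $R$-predictor from $0,\dots,m\tau$ then has convergent coefficients in this basis. As in Lemma 2.8, the coefficient of $d_m$ has a non-zero limit for some prediction point. Since $\|d_m\|_S\to\infty$, we get $\mathbb E[\mu_R^2]\to\infty$, while $\mathbb E[\mu_S^2]\le k_S(0)$. $\square$

### 2.6. Optimal rates for the Matérn density

**Theorem 2.10.** *Let $S$ be a Matérn density. For all sufficiently large $n$,*

$$e^{-C\sqrt n}\le\Delta_n(S)\le e^{-c\sqrt n}\quad\text{if }2\nu\notin\mathbb N,$$

$$cn^{-2}\le\Delta_n(S)\le n^{-c}\quad\text{if }\nu\in\mathbb N.$$

*Proof. Upper bounds.* After scaling time, $F$ is a multiple of

$$\xi^b=\frac{\sin\pi b}\pi\int_{\mathbb R}\frac{\xi e^{bx}}{\xi+e^x}\,dx.$$

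For $|\operatorname{Im}x|\le\pi/2$, the integrand is analytic and bounded by $\min\{e^{b\operatorname{Re}x},e^{(b-1)\operatorname{Re}x}\}$. The centred trapezoidal rule [19] with $n-m$ nodes and step $n^{-1/2}$ therefore gives $\eta\le Ce^{-c\sqrt n}$, uniformly for $b$ in compact subsets of $(0,1)$. Apply Theorem 2.4, taking $d=n^{-1/4}$ in part (b).

For the lower bounds, let $R$ have order at most $n$, and suppose that $\Delta(S,R)\le\epsilon$ with $\epsilon>0$ small. The Laplace transform $\tilde k_R$ of $k_R$ is rational of degree at most $n$.

*Lower bound for $2\nu\notin\mathbb N$.* The empty design and the one-point designs with unit noise give $\sup|k_R-k_S|\le C\sqrt\epsilon$. Hence $|s\tilde k_R(s)-s\tilde k_S(s)|\le C\sqrt\epsilon$ for $s>0$. Termwise integration of the series of $k_S(t)\propto t^\nu K_\nu(t)$ gives, for $x=1/s<1$,

$$s\tilde k_S(s)=A(x)+x^{2\nu}B(x),$$

where $A$ and $B$ are analytic in the unit disc and $B(0)\ne0$. Replace $A$ and $B$ by their Taylor polynomials of degree $n$ and solve for $x^{2\nu}$. On a fixed small interval $[0,x_0]$, this approximates $x^{2\nu}$ within $C(\sqrt\epsilon+2^{-n})$ by a rational function of degree at most $3n$.

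Stahl [20] proved that, for non-integer $a>0$, the least uniform error of degree-$j$ rational approximation to $x^a$ on $[0,1]$ is asymptotic to $4^{1+a}|\sin\pi a|e^{-2\pi\sqrt{aj}}$. Thus $\epsilon\ge e^{-C\sqrt n}$.

*Lower bound for $\nu=m\in\mathbb N$.* Write $U_W(\tau)=\|d_m\|_W^2$. Splitting the integral at $|\omega|=1/\tau$ gives $U_S(\tau)=c_1\log(1/\tau)+O(1)$ for $\tau\le1$, with $c_1>0$. By Lemma 2.8, with $L=c\epsilon^{-1/2}$,

$$U_R(\tau)=c_1\log(1/\tau)+O(1)\qquad\text{for }e^{-L}\le\tau\le\tau_0.$$

Also, $U_R(\tau)\le C\tau^{-2m}$ for all $\tau>0$, since $k_R(0)\le k_S(0)+\epsilon$. Define

$$\varrho(s)=\frac1{(2m)!}\int_0^\infty x^{2m}e^{-x}U_R(x/s)\,dx.$$

The function $\tau^{2m}U_R(\tau)$ is a linear combination of $k_R(0),k_R(\tau),\dots,k_R(m\tau)$. So $\varrho$ is rational of degree at most $mn+2m+1$.

Let $1\le s\le e^{L/(2m+1)}$. For $x\ge se^{-L}$ we have $U_R(x/s)=c_1\log s+O(1+|\log x|)$. The range $x<se^{-L}$ contributes an error $O(s^{2m+1}e^{-L})=O(1)$. Therefore

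$$\varrho(s)=c_1\log s+O(1)\qquad\text{on }[1,e^{L/(2m+1)}].$$

Take the points $s_i=q^{3i}$ and $s_j'=q^{3j+1}$ in this interval, and form the square Loewner matrix

$$\sqrt{s_is_j'}\;\frac{\varrho(s_i)-\varrho(s_j')}{s_i-s_j'}=\frac{c_1l\log q+O(1)}{q^{l/2}-q^{-l/2}},\qquad l=3(i-j)-1.$$

Its rank is at most the degree of $\varrho$ [21]. Its diagonal entries are asymptotic to $c_1q^{-1/2}\log q$ as $q\to\infty$, and its off-diagonal absolute row sums are $O(q^{-1}\log q)$. For a large fixed $q$ it is therefore non-singular. Its size is at least $cL$, so $L\le Cn$ and $\epsilon\ge cn^{-2}$. $\square$

## 3. CONSEQUENCES FOR COMMON COVARIANCE FUNCTIONS

### 3.1. Fractional Matérn covariance

Spectral preconditioning [5] has relative degree $\lceil\nu+1/2\rceil$ at every order. The approximation of [7] has relative degree $\lfloor\nu+1/2\rfloor$. Theorem 2.9 shows that each is unsuitable for uniform approximation on half of the parameter range.

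- If $\nu$ is an integer or has fractional part greater than $1/2$, spectral preconditioning has $\Delta=\infty$ at every order. This includes the test case $\nu=11/6$ of [5].
- If $\nu>1$ has fractional part in $(0,1/2)$, the approximation of [7] has $\Delta$ bounded away from zero as the order grows. For $\nu<1/2$ its density is not integrable and falls outside our definition.

Nearby inputs explain both failures. A model with too few derivatives discards the information that such inputs carry. A model with too many estimates a derivative that does not exist. The approximation (14) has exactly as many mean-square derivatives as the true process. None of this contradicts the convergence of the earlier methods on fixed data.

### 3.2. Product and analytic covariances

The product of squared exponential and Matérn covariances, the second test case of [5], has a continuous spectral density comparable to the Matérn one. Theorem 2.4 therefore applies to it. The squared exponential covariance itself falls under Theorem 2.5, as do the rational quadratic and all band-limited covariances with a spectral density.

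### 3.3. On time-complexity

For Matérn covariances with $\nu\notin\mathbb N$, one model with $\mathcal O(\log^2(1/\varepsilon))$ states achieves $\Delta\le\varepsilon$. Regression on any $N$ ordered inputs then takes $\mathcal O(N\log^6(1/\varepsilon))$ arithmetic operations, with a constant independent of the design. For integer $\nu$, the cost is still linear in $N$, but such a model needs at least $c\varepsilon^{-1/2}$ states.

## 4. CONCLUSION AND DISCUSSION

For power-law and exponential-power spectral tails, we determined when a state-space model chosen in advance can reproduce Gaussian process regression on all data sets. For the Matérn family, the required state dimension is logarithmic squared in the accuracy when $2\nu\notin\mathbb N$ and polynomial when $\nu\in\mathbb N$.

Several questions remain open. Our upper bounds have unspecified exponents, and we have not decided whether $n^{-2}$ is the exact rate at integer $\nu$. Theorem 2.7 gives no rate. Outside the two families treated here, we have shown only that a finite logarithmic integral is necessary. The lower bounds concern the worst case, and the one for integer $\nu$ uses exponentially close inputs, so smaller models may suffice for restricted designs. Rounding errors were not considered.
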